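\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lin}{\ell_{\mathrm{in}}}
\newcommand{\lout}{\ell_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}

\title{Consistent Bayesian Community Detection\\ When the Block Model Is Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian stochastic block models are used to count communities in networks that no block model generated, yet their consistency theory assumes the model. We show that under the conjugate prior, and under the diagonally dominant prior of Jiang and Tokdar, arbitrarily small fixed departures from block structure send the posterior community count to infinity. The failure disappears when the dominance gap of each community is made inversely proportional to its size. For every graph, however it was generated, the resulting posterior concentrates on any partition that meets the dominance constraint and has small enough standardized residuals in a spectral sense. When the gaps are small, the threshold on the residuals is exact, and no method can tolerate more than twice as much. The count and the memberships are thereby recovered under moderate degree heterogeneity, dependent edges and adversarial edits. The count is recovered even at bounded average degree.
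\end{abstract}

\section{Introduction}

A main attraction of the Bayesian stochastic block model (SBM) \cite{ns} is that one posterior distribution reports both the number of communities and their members. Theory for it has accumulated steadily. Memberships are recovered when the count is known \cite{pv}. The count is recovered in homogeneous models with two or three communities \cite{gbp}, and more generally when a penalty is added to the marginal likelihood \cite{cl}. Dense models with a bounded number of labels are treated in \cite{pr}. Jiang and Tokdar \cite{jt} build the meaning of a community into the prior, by requiring each diagonal entry of the connectivity matrix to exceed the rest of its row by a gap $\delta$.

These consistency results all assume that an SBM generated the network. The assumption matters, because a posterior will spend extra communities on any feature that a small block model fails to fit. Triadic closure, for example, produces spurious communities \cite{pe}. For finite mixtures, arbitrarily small misspecification makes the posterior number of components diverge \cite{ccb}, and one remedy is to replace the posterior by a coarsened version \cite{md}. We ask whether diagonal dominance can protect an ordinary posterior.

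A constant gap cannot. The dominance constraint bears only on diagonal blocks, and these cover almost none of the network once the communities are many and small (Proposition \ref{prop:fail}). We therefore give a community of size $n_a$ the gap $\lambda/n_a$, measured on the arcsine scale. The partition then becomes a Lipschitz function of the node-wise parameter in the Frobenius norm (Lemma \ref{lem:id}). This replaces the sup-norm identification of \cite{jt} by one in a norm that the likelihood controls.

Our main result, Theorem \ref{thm:main}, is a deterministic bound on the posterior. Take any graph and any partition whose block densities meet the constraint with some slack. If the misfit of the partition, essentially the operator norm of its standardized residuals, is below $\lambda/2$, the posterior concentrates on it. When the gaps are small the threshold rises to $\lambda$, and this constant is exact (Proposition \ref{prop:sharp}). The count is unknown and may grow with the network, and neither independence nor block structure is assumed. We know of no earlier guarantee of this kind for a block model posterior.

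The closest results are not Bayesian. Semidefinite programs recover diagonally dominant, or weakly assortative, block models \cite{al}, also with an unknown count \cite{ysc}. Other algorithms withstand outlying nodes \cite{cli} and adversarial corruption \cite{hh}. Deterministic spectral conditions for clustering appear in \cite{kk,wm}. We borrow from this literature the normalized clustering matrix \cite{pw}, its extremal property under weak assortativity \cite{ysc}, and the splitting of a residual matrix that is used in dual certificates \cite{csx}. Keeping a prior away from smaller models is the idea behind non-local and repulsive priors \cite{jr,prd}.

\section{The Size-Adjusted Diagonally Dominant Block Model}

Let $A$ be the adjacency matrix of a simple graph on $n$ nodes. A partition $Z$ has $K$ nonempty communities of sizes $n_1,\dots,n_K$, and node $i$ lies in community $z(i)$. The working model treats the $A_{ij}$, $i<j$, as independent $\mathrm{Ber}(P_{z(i)z(j)})$ variables. It serves only to define the likelihood.

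For a matrix $X$ we write $X_i$ for its $i$th row, $\|X\|$ for its Frobenius norm and $\|X\|_\op$ for its operator norm. Inner products are entrywise.

\subsection{Conjugate and constant-gap priors}

Both priors draw $K$ from a Poisson(1) law on the positive integers, possibly truncated at some $K_n\to\infty$, and draw the labels from uniform Dirichlet weights. The conjugate prior makes the $P_{ab}$ independent and uniform. The prior of \cite{jt} draws $P_{aa}\sim U(\delta_n,1)$ and then $P_{ab}\sim U(0,P_{aa}\wedge P_{bb}-\delta_n)$.

\begin{proposition}\label{prop:fail}
Let $W:[0,1]^2\to[\eta,1-\delta-\eta]$ be symmetric and measurable, with $\eta>0$ and $\delta\ge0$. Suppose $W$ is not almost everywhere equal to a function with finitely many blocks. Let $\xi_i$ be independent uniform variables and, given these, let $A_{ij}\sim \mathrm{Ber}(W(\xi_i,\xi_j))$ independently. Under the conjugate prior, and under the prior of \cite{jt} with any gaps $\delta_n\le\delta$,
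\[
\Pi(K\le k\mid A)\to0\quad\text{in probability, for every }k .
\]
\end{proposition}

The proof is in the Supplement. The function $W$ may be as close as we like, in the sup-norm, to a block model with well separated communities.

A constant gap is too weak even when the model holds. Take $P=0.6I+0.2\,\mathbf 1\mathbf 1^\top$ with three communities, two of which are either $\{1,2\},\{3,4\}$ or $\{1,3\},\{2,4\}$. The two laws differ on only four edges, so no method is consistent at both. Theorem 3.5 of \cite{jt} admits communities of size two, and so needs a further condition that links gaps to sizes.

\subsection{The proposed prior}

Write $P_{ab}=\sin^2\phi_{ab}$ with $\phi_{ab}\in[0,\pi/2]$. Let $\alpha$ be the $n\times n$ matrix with entries $\alpha_{ij}=\phi_{z(i)z(j)}$, diagonal included. The \emph{margin} of $(Z,\phi)$ is
\[
\min_a\; n_a\Big(\phi_{aa}-\max_{b\ne a}\phi_{ab}\Big),
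\]
where an empty maximum is zero. Fix a resolution $\lambda>0$ and a minimum community size $m$ with $\max(\lambda,2)\le m\le n$. The prior is
\begin{equation}\label{eq:prior}
\begin{split}
\Pi(Z)&\propto \frac{(K-1)!\,\prod_a n_a!}{(n+K-1)!}\;1\{\min_a n_a\ge m\},\\
\phi_{aa}\mid Z&\overset{ind}{\sim} U(\lambda/n_a,\ \pi/2),\\
\phi_{ab}\mid Z,\{\phi_{cc}\}&\overset{ind}{\sim} U\big(0,\ (\phi_{aa}-\lambda/n_a)\wedge(\phi_{bb}-\lambda/n_b)\big),\qquad a<b .
\end{split}
\end{equation}
The first line is the Poisson and Dirichlet prior above, on unlabelled partitions, conditioned on every label being used at least $m$ times. Every draw has margin at least $\lambda$. From now on $\Pi$ denotes this prior.

\subsection{Margin and misfit of a partition}\label{sec:misfit}

Fix the graph $A$ and a partition $Z_0$ with $k_0$ communities. Let $n_{(i)}$ be the size of the community of $i$ in $Z_0$, and let $n_{\max}$ be the largest size. Let $\hat P_{ab}$ be the observed edge densities of the blocks of $Z_0$, with angles $\hat\phi$ and node-wise matrix $\hat\alpha$. Write $\gamma$ for the margin of $(Z_0,\hat\phi)$. The standardized residuals are
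\[
R_{ij}=\frac{A_{ij}-\hat P_{ab}}{\sigma_{ab}},\qquad \sigma_{ab}^2=\hat P_{ab}(1-\hat P_{ab}),\qquad a=z_0(i),\ b=z_0(j),
\]
with $R_{ij}=0$ if $i=j$ or $\sigma_{ab}=0$.

For a partition $Z$, put $M_{ij}=1/n_a$ if $z(i)=z(j)=a$, and $M_{ij}=0$ otherwise. The matrix $M$ is an orthogonal projection of rank $K$, and its rows are probability vectors. Let $M_0$ be the matrix of $Z_0$ and put $Q=I-M_0$. The residuals sum to zero on each block, so $M_0RM_0=0$.

For an $n\times n$ matrix $T$ define
\[
\tau_0(T)^2=\max_i n_{(i)}\|T_i\|^2,\qquad
\tau_1(T)^2=\max\Big\{\sum_i w_i\|T_i\|^2:\ w\in[0,1]^n,\ \sum_i\frac{w_i}{n_{(i)}}\le1\Big\}.
\]
The first looks at the worst node. The second averages over one community's worth of the worst nodes, and $\tau_1(T)\le\min(\tau_0(T),\|T\|)$. For $r\in\{0,1\}$, the \emph{misfit} of $Z_0$ is
\[
\eps_r=\inf\big\{\|B\|_\op+3\tau_r(T):\ R=B+T+T^\top,\ B=QBQ,\ M_0T=0\big\}.
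\]
Taking $B=QRQ$ and $T=RM_0$ gives
\begin{equation}\label{eq:check}
\eps_1\le\eps_0\le\|R\|_\op+3\max_i \sqrt{n_{(i)}}\,\chi_i,\qquad
\chi_i^2=\sum_b\frac1{n_b}\Big(\sum_{j:\,z_0(j)=b}R_{ij}\Big)^2 .
\end{equation}
Up to scaling, $\|R\|_\op$ is the goodness-of-fit statistic of \cite{lei}, which is about $2\sqrt n$ under a dense SBM. The quantity $\chi_i^2$ is a Pearson statistic for the edge counts of node $i$.

\section{Consistent Community Detection for Arbitrary Graphs}

\subsection{Identification Strategy}

The gap $\lambda/n_a$ is chosen so that subtracting $\lambda M$ from $\alpha$ leaves the maximum of each row in place.

\begin{lemma}\label{lem:id}
Let $(Z,\phi)$ and $(Z',\phi')$ have margins at least $\lambda$. Put $\Delta=\alpha-\alpha'$ and $D=M-M'$.
\begin{enumerate}
\item[(i)] $\ip{\Delta_i}{D_i}\ge\lambda\|D_i\|^2$ for every $i$. Hence $\|\Delta\|\ge\lambda\|D\|\ge\lambda|K-K'|^{1/2}$.
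\item[(ii)] If all communities of both partitions have at least $m$ nodes, then each row $i$ has at least $m$ entries with $|\Delta_{ij}|\ge|\Delta_{ii}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\alpha_i-\lambda M_i$ attains its maximum at every point of the support of the probability vector $M_i$. Since $M_i'$ is also a probability vector,
\[
\ip{\alpha_i-\lambda M_i}{M_i-M_i'}\ge0 .
\]
Exchange the two models and add, to get $\ip{\Delta_i-\lambda D_i}{D_i}\ge0$. Summing over $i$ and applying Cauchy--Schwarz gives $\|\Delta\|\ge\lambda\|D\|$. Also $\|D\|^2=K+K'-2\operatorname{tr}(MM')$, and $\operatorname{tr}(MM')\le K\wedge K'$.

For (ii), the diagonal entry is a maximum of its row in both $\alpha$ and $\alpha'$. If $\Delta_{ii}\ge0$, then $\Delta_{ij}\ge\Delta_{ii}$ whenever $z(j)=z(i)$. If $\Delta_{ii}<0$, then $\Delta_{ij}\le\Delta_{ii}$ whenever $z'(j)=z'(i)$.
\end{proof}

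\subsection{Posterior Concentration}

The assumptions concern the observed graph, a partition $Z_0$ and a slack $\kappa\in(0,1)$.

\begin{assumption}[Dominance]\label{as:dom}
Every community of $Z_0$ has at least $m$ nodes, and $\gamma\ge(1+\kappa)\lambda$.
\end{assumption}

\begin{assumption}[Misfit]\label{as:fit}
With $v=\lambda/(m\min_{a,b}\sigma_{ab})$, one of the following holds:
\[
\text{(a)}\ \ \eps_r\le(1-\kappa)\lambda/2;\qquad\qquad
\text{(b)}\ \ \eps_r\le(1-\kappa)\lambda\ \text{ and }\ v\sqrt{k_0}\le\kappa/8 .
\]
\end{assumption}

Condition (a) places no restriction on the block densities. The extra requirement in (b) is that the largest gap the prior can demand, $\lambda/m$, be small compared with the standard deviation of an edge.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A$ be any graph, and let $Z_0$ satisfy Assumption \ref{as:dom}.
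\begin{enumerate}
\item[(i)] If Assumption \ref{as:fit} holds with $r=1$, and $\kappa^2\lambda^2\ge C\{n\log(2k_0)+k_0^2\log n\}$, then
\[
\Pi(K\ne k_0\mid A)\le \exp(-\kappa\lambda^2/16).
\]
\item[(ii)] If Assumption \ref{as:fit} holds with $r=0$, and $\kappa^2\lambda^2\ge C\,n_{\max}k_0\log n$, then
\[
\Pi(Z\ne Z_0\mid A)\le\exp\{-\kappa\lambda^2/(32\,n_{\max})\}.
\]
\end{enumerate}
\end{theorem}

For a given prior, at most one partition can satisfy the hypotheses of (ii). They therefore define the communities of a graph at resolution $\lambda$ without reference to a model. They can also be verified on the data. Given a candidate partition from any algorithm, the bound (\ref{eq:check}) needs only edge counts and one singular value, and if it is small enough it certifies that the exact posterior is concentrated there. Since the theorem is deterministic, $\lambda$ and $m$ may be chosen after seeing $A$.

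\subsection{Proof of Theorem \ref{thm:main}}

With no sampling model there are no tests to construct, so we bound likelihood ratios directly. Lemmas \ref{lem:res}, \ref{lem:mass} and \ref{lem:count} are proved in the Supplement. Throughout, $D=M-M_0$.

The first lemma says that a competing model can profit from the residuals only to the extent that its partition differs from $Z_0$. The bound does not involve the number of communities of the competitor.

\begin{lemma}\label{lem:res}
Let $\alpha$ be symmetric and constant on the blocks of $Z$. Put $\Delta=\alpha-\hat\alpha$, and suppose $\|D\|\ge r$. Then
\[
|\ip R\Delta|\le\eps_r\|D\|\,\|\Delta\| .
\]
If $Y_{ij}=g_{z_0(i)z_0(j)}(\Delta_{ij})$ for $L$-Lipschitz functions $g_{ab}=g_{ba}$, then $|\ip RY|\le L\sqrt{k_0}\,\eps_r\|D\|\,\|\Delta\|$.
\end{lemma}

Let $J$ be a union, possibly empty, of communities that belong to both $Z$ and $Z_0$. Split the log-likelihood as $\ell=\lin+\lout$, where $\lin$ collects the pairs with both nodes in $J$.

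\begin{lemma}\label{lem:lik}
Suppose Assumptions \ref{as:dom} and \ref{as:fit} hold and $m\ge13/\kappa$. For every $(Z,\phi)$ in the support of (\ref{eq:prior}) with $\|D\|\ge r$,
\[
\lout(\alpha)-\lout(\hat\alpha)\le-\kappa\lambda^2\|D\|^2/8 .
\]
\end{lemma}

\begin{proof}
Overwrite $\alpha$ by $\hat\alpha$ on $J\times J$. The new $\alpha$ is still constant on the blocks of $Z$, and the quantity to be bounded is now $\ell(\alpha)-\ell(\hat\alpha)$. Rows outside $J$ are unchanged, while rows in $J$ have $D_i=0$ and $\Delta_{ii}=0$. So both conclusions of Lemma \ref{lem:id} hold for $\Delta=\alpha-\hat\alpha$. Put $\mu=1-1/m$. By Lemma \ref{lem:id}(ii), for every nonnegative nondecreasing $f$,
\begin{equation}\label{eq:diag}
\sum_{i\ne j}f(|\Delta_{ij}|)\ge\mu\sum_{i,j}f(|\Delta_{ij}|).
\end{equation}

Consider one pair $i\ne j$ and drop the subscripts. Its log-likelihood is $\log\sin^2\alpha$ if $A=1$ and $\log\cos^2\alpha$ if $A=0$. The first derivative is $2\psi$ and the second is $-2(1+\psi^2)$, where $\psi(\alpha)$ is $\cot\alpha$ or $-\tan\alpha$ respectively. Moreover $\psi(\hat\alpha)=R$. By Taylor's formula, the pair contributes
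\begin{equation}\label{eq:taylor}
2R\Delta-\Delta^2-2\int_0^{|\Delta|}(|\Delta|-s)\,\psi(\hat\alpha+s\operatorname{sgn}\Delta)^2\,ds
\end{equation}
to $\ell(\alpha)-\ell(\hat\alpha)$.

\emph{Case (a).} Discard the integral and sum over $i\ne j$. By (\ref{eq:diag}), Lemma \ref{lem:res} and $\|\Delta\|\ge\lambda\|D\|$,
\[
2\{\ell(\alpha)-\ell(\hat\alpha)\}\le-\|\Delta\|\big(\mu\|\Delta\|-2\eps_r\|D\|\big)\le-\lambda(\mu\lambda-2\eps_r)\|D\|^2\le-\kappa\lambda^2\|D\|^2/2 .
\]

\emph{Case (b).} The integral carries half of the curvature, and we now keep it. Put $t=\lambda/m$ and let
\[
H(x)=\max_{|y|\le t}(2xy-y^2)=2\int_0^{|x|\wedge t}(|x|-s)\,ds
\]
be the Huber function. Since $|\lambda D_{ij}|\le t$, Lemma \ref{lem:id}(i) gives
\begin{equation}\label{eq:huber}
\sum_{i,j}H(\Delta_{ij})\ge2\lambda\ip\Delta D-\lambda^2\|D\|^2\ge\lambda^2\|D\|^2 .
\end{equation}
Return to a single pair, with $\sigma=\sin\hat\alpha\cos\hat\alpha$. The derivative of $\log|\psi|$ has modulus $1/(\sin\alpha\cos\alpha)$, and $\sin\alpha\cos\alpha$ is 1-Lipschitz. As $v\le1/2$, it follows that
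\begin{equation}\label{eq:psi}
e^{-4v}R^2\le\psi(\alpha)^2\le e^{4v}R^2\qquad\text{whenever }|\alpha-\hat\alpha|\le v\sigma .
\end{equation}
Since $t\le v\sigma$, the expression (\ref{eq:taylor}) is at most $2R\Delta-\Delta^2-e^{-4v}R^2H(\Delta)$.

The residual takes one of the values $\cot\hat\alpha$ and $-\tan\hat\alpha$. Hence $R^2=1+cR$, where $c=(1-2\hat P)/\sigma$ depends only on the block of $Z_0$. The bound becomes
\[
2R(\Delta-Y)-\Delta^2-e^{-4v}H(\Delta),\qquad Y=\tfrac12e^{-4v}c\,H(\Delta).
\]
Here $Y$ is a Lipschitz function of $\Delta$ with constant at most $t/\sigma\le v$. Sum over $i\ne j$, and put $\eps'=(1+v\sqrt{k_0})\eps_r$. By Lemma \ref{lem:res}, (\ref{eq:diag}) and (\ref{eq:huber}),
\begin{align*}
2\{\ell(\alpha)-\ell(\hat\alpha)\}
&\le2\eps'\|D\|\,\|\Delta\|-\mu\|\Delta\|^2-\mu e^{-4v}\lambda^2\|D\|^2\\
&\le-\big(\mu e^{-4v}\lambda^2-\eps'^2/\mu\big)\|D\|^2 .
\end{align*}
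Now $e^{-4v}\ge1-\kappa/2$ and $\eps'^2\le(1-7\kappa/8)^2\lambda^2\le(1-63\kappa/64)\lambda^2$. The last bracket is therefore at least $(31\kappa/64-3/m)\lambda^2\ge\kappa\lambda^2/4$.
\end{proof}

Let $\mathcal L(Z)=\int e^{\ell}\,d\Pi(\phi\mid Z)$ be the marginal likelihood. Under (\ref{eq:prior}), the law of the angles among the communities in $J$ depends only on their sizes. The integral
\[
I_J=\int e^{\lin}\,d\Pi(\phi\mid Z)
\]
is thus the same for $Z$ and for $Z_0$, and it cancels from their ratio. We pay prior mass only for the communities that change.

\begin{lemma}\label{lem:mass}
Suppose Assumption \ref{as:dom} holds, $n\ge5000$ and $\kappa^2\lambda^2\ge48k_0^2\log n$. If $J$ omits exactly $q$ communities of $Z_0$, then
\[
\mathcal L(Z_0)\ge\tfrac12\,n^{-2qk_0}\,I_J\,e^{\lout(\hat\alpha)} .
\]
\end{lemma}

\begin{lemma}\label{lem:count}
If $\Pi(Z_0)>0$, then $\Pi(Z_0)\ge\exp\{-3n\log(2k_0)\}$. Moreover, each $Z\ne Z_0$ can be assigned an integer $s=s(Z)\ge1$ such that
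\begin{enumerate}
\item[(i)] $\|D\|^2\ge s/(2n_{\max})$ and $\Pi(Z)\le n^{3s}\Pi(Z_0)$;
\item[(ii)] at most $2s$ communities of $Z_0$ are not communities of $Z$;
\item[(iii)] at most $n^{2s}$ partitions are assigned the value $s$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In both parts $\lambda^2\ge n$ for large $C$. Since $\lambda\le m\le n_{\max}$, we get $k_0\le n/\lambda\le n_{\max}$. The numerical conditions of Lemmas \ref{lem:lik} and \ref{lem:mass} therefore hold in both parts once $C$ is large.

For (i), take $J=\emptyset$. If $K\ne k_0$, then $\|D\|\ge1$ by Lemma \ref{lem:id}. Lemmas \ref{lem:lik}--\ref{lem:count} give
\[
\Pi(K\ne k_0\mid A)\le\frac{e^{\ell(\hat\alpha)-\kappa\lambda^2/8}}{\Pi(Z_0)\mathcal L(Z_0)}
\le2\exp\Big\{-\frac{\kappa\lambda^2}8+3n\log(2k_0)+2k_0^2\log n\Big\}\le e^{-\kappa\lambda^2/16}.
\]

For (ii), given $Z$, let $J$ consist of all the communities that $Z$ shares with $Z_0$. Lemma \ref{lem:lik} gives $\mathcal L(Z)\le I_J\exp\{\lout(\hat\alpha)-\kappa\lambda^2\|D\|^2/8\}$. Put $y=\kappa\lambda^2/(32n_{\max})$. By Lemmas \ref{lem:mass} and \ref{lem:count},
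\[
\frac{\Pi(Z)\mathcal L(Z)}{\Pi(Z_0)\mathcal L(Z_0)}\le2\,n^{3s+4sk_0}e^{-2ys}.
\]
For large $C$ we have $y\ge20k_0\log n$. Summing over $Z$,
\[
\Pi(Z\ne Z_0\mid A)\le\sum_{s\ge1}e^{s(10k_0\log n-2y)}\le\sum_{s\ge1}e^{-3ys/2}\le e^{-y}.\qedhere
\]
\end{proof}

\section{Random Networks}

\subsection{Heterogeneous edge probabilities and arbitrary edits}

Fix $\beta>1$. All other quantities may depend on $n$.

\begin{assumption}[Data generation]\label{as:gen}
The communities of $Z_0$ have sizes between $m\vee\{n/(\beta k_0)\}$ and $\beta n/k_0$. A graph $A^0$ has independent edges with probabilities $\theta_{ij}\le\beta\rho$, whose averages $\bar P_{ab}$ over the blocks of $Z_0$ lie in $[\rho/\beta,1-1/\beta]$. The observed graph $A$ is obtained by adding or deleting at most $d$ edges at each node, in a way that may depend arbitrarily on $A^0$.
\end{assumption}

Let $\bar R$, $\bar\sigma_{ab}$, $\bar\gamma$ and $\bar\eps_0$ be the quantities of Section \ref{sec:misfit} computed from $\theta$ in place of $A$. Put
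\[
u=\sqrt{n\log n}+d/\sqrt\rho .
\]
The next lemma is proved in the Supplement.

\begin{lemma}\label{lem:rand}
There are $c,C>0$, depending only on $\beta$, such that the following holds. Under Assumption \ref{as:gen}, if $\bar\gamma\ge\lambda$ and $u\le c\lambda$, then with probability at least $1-1/n$,
\[
|\gamma-\bar\gamma|\le Cu,\qquad \min_{a,b}\sigma_{ab}\ge\sqrt\rho/C,\qquad \eps_0\le(1+Cu/\lambda)(\bar\eps_0+Cu).
\]
\end{lemma}

\begin{theorem}\label{thm:rand}
Under Assumption \ref{as:gen}, suppose $u=o(\lambda)$ and $\liminf\bar\gamma/\lambda>1$. Suppose also that either $\limsup\bar\eps_0/\lambda<1/2$, or $\limsup\bar\eps_0/\lambda<1$ and $\lambda\sqrt{k_0}=o(m\sqrt\rho)$. Then
\[
\mathbb E\,\Pi(K=k_0,\ Z=Z_0\mid A)\to1 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rand}, Assumptions \ref{as:dom} and \ref{as:fit} hold with $r=0$ and a fixed $\kappa$, with probability tending to one. Also $n_{\max}k_0\log n\le\beta u^2=o(\lambda^2)$. Apply Theorem \ref{thm:main}(ii).
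\end{proof}

For a concrete case, let each diagonal entry of $P^0$ exceed the rest of its row by a fixed $\delta>0$, and suppose only that
\[
|\theta_{ij}-\rho P^0_{z_0(i)z_0(j)}|\le\zeta\rho\qquad\text{for all }i\ne j .
\]
The departures may come from degree heterogeneity, mixed membership or latent geometry. If $\zeta\le\delta/4$, then $\bar\gamma\gtrsim\delta n\sqrt\rho/k_0$. The decomposition $B=0$, $T=Q\bar R(I+M_0)/2$ gives $\bar\eps_0\lesssim\zeta n\sqrt{\rho/k_0}$. Take $\lambda$ to be a small multiple of $\delta n\sqrt\rho/k_0$, and $m=\lceil\lambda\rceil$. The count and all memberships are then recovered if
\[
\zeta\le c\,\delta/\sqrt{k_0},\qquad n\rho\gg k_0^2\log n,\qquad d\ll n\rho/k_0 .
\]
For fixed $k_0$ and $\rho=1$, this includes networks on which the priors of Proposition \ref{prop:fail} fail. The edits allow dependence between edges, such as added triangles or small cliques.

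If the block model does hold, then $\bar\eps_0=0$. The single choice $\lambda=\sqrt n\log n$ then works whenever $n\rho\gg k_0^2\log^2n$, with no knowledge of $\rho$, $k_0$ or $\delta$.

\subsection{Sharpness of the threshold}

\begin{proposition}\label{prop:sharp}
Let $n$ be even, $p\le1/2$, $\sigma^2=p(1-p)$, $m\le n/2$ and $\sqrt{n\log n}\ll\lambda\ll m\sigma$. Let $Z_0$ have one community, and let $Z_1$ split the nodes in half. Fix $b>0$. Draw edges independently, with probability $p+b\lambda\sigma/n$ within the halves and $p-b\lambda\sigma/n$ between them. Then, with probability tending to one, $Z_0$ satisfies Assumption \ref{as:dom} and has $\eps_0\le(b+o(1))\lambda$. Furthermore:
\begin{enumerate}
\item[(i)] $\Pi(K=1\mid A)$ tends in probability to $1$ if $b<1$, and to $0$ if $b>1$.
\item[(ii)] If $b>2$, then with probability tending to one $Z_1$ also satisfies Assumption \ref{as:dom}, for some fixed $\kappa$, and has misfit $o(\lambda)$.
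\end{enumerate}
\end{proposition}

By (i), the threshold $\lambda$ in Assumption \ref{as:fit}(b) cannot be replaced by a larger multiple of $\lambda$. By (ii), a threshold above $2\lambda$ admits two partitions of the same graph with different counts, so no method could meet the corresponding guarantee.

\begin{proof}
Let $x\in\{\pm1\}^n$ mark the halves. For $Z_0$ we have $\bar\gamma\asymp n\sigma\gg\lambda$ and
\[
\bar R=(1+o(1))\,\frac{b\lambda}n\Big(xx^\top-I+\frac{\mathbf 1\mathbf 1^\top-I}{n-1}\Big).
\]
Its rows sum to zero, so $\bar\eps_0\le\|\bar R\|_\op\le(b+o(1))\lambda$. For $Z_1$ we have $\bar R=0$ and $\bar\gamma=(b/2+o(1))\lambda$, because $dP/d\phi=2\sqrt{P(1-P)}$. Lemma \ref{lem:rand} and Theorem \ref{thm:rand} now give every claim except the case $b>1$ of (i).

Let $\hat\phi$ and $R$ refer to $Z_0$. Consider $Z_1$, with $\phi_{11}-\hat\phi$, $\phi_{22}-\hat\phi$ and $\hat\phi-\phi_{12}$ all in $[\lambda/n,(\lambda+1)/n]$. This set lies in the support of the prior and has prior mass $e^{-O(n)}$. The sum of $R_{ij}$ over the pairs $i<j$ inside either half is $b\lambda n/8$, and over the pairs between the halves it is $-b\lambda n/4$, up to factors $1+o_P(1)$. Also $\sum_{i<j}R_{ij}^2=\binom n2$. By (\ref{eq:taylor}) and (\ref{eq:psi}), uniformly on this set,
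\[
\ell(\alpha)-\ell(\hat\alpha)=(b-1+o_P(1))\lambda^2 .
\]
Since $\mathcal L(Z_0)\le e^{\ell(\hat\alpha)}$ and $\lambda^2\gg n$, the posterior probability of $Z_0$ tends to zero.
\end{proof}

\section{Sparse Networks}

At bounded average degree, exact recovery of the memberships is impossible, and nodes of high degree inflate $\|R\|_\op$. The count can still be recovered if $m$ is proportional to $n$. It then suffices that the graph be close to a block model in the cut norm.

\begin{theorem}\label{thm:sparse}
Fix $\beta>1$, and let $m\ge n/\beta$ and $\lambda\ge n\sqrt\rho/\beta$. Let $(Z_0,P^0)$ be a block model with community sizes at least $m$, margin at least $(1+1/\beta)\lambda$, and entries in $[\rho/\beta,\ \beta\rho\wedge(1-1/\beta)]$. There are $c,C>0$, depending only on $\beta$, such that the following holds when $n\rho\ge C$. Every graph with
\begin{equation}\label{eq:cut}
\max_{U,V\subseteq\{1,\dots,n\}}\Big|\sum_{i\in U,\,j\in V,\,i\ne j}\big(A_{ij}-P^0_{z_0(i)z_0(j)}\big)\Big|\le c\,n^2\rho
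\end{equation}
satisfies $\Pi(K\ne k_0\mid A)\le e^{-\lambda^2/16}$.
\end{theorem}

For a graph drawn from the block model, the left side of (\ref{eq:cut}) is $O(n\sqrt{n\rho})$ with probability tending to one, by Bernstein's inequality and a union bound over the $4^n$ choices of $U,V$. So once the average degree exceeds a constant, the posterior count survives arbitrary changes to a small constant fraction of the edges.

\begin{proof}
Implied constants depend only on $\beta$. Let $\alpha^0$ and $R^0$ be defined like $\hat\alpha$ and $R$, with $P^0$ in place of $\hat P$. Take $(Z,\phi)$ in the support of the prior with $K\ne k_0$, and put $\Delta=\alpha-\alpha^0$. Lemma \ref{lem:id} gives $\|\Delta\|\ge\lambda\gtrsim n\sqrt\rho$. Each block of $Z$ has at least $m^2$ entries, so
\[
\max_{i,j}|\Delta_{ij}|\le\max_{i,j}\alpha^0_{ij}+\|\Delta\|/m\lesssim\|\Delta\|/n .
\]
The common refinement of $Z$ and $Z_0$ has at most $\beta^2$ cells. Applying (\ref{eq:cut}) to each pair of cells gives $|\ip{R^0}\Delta|\lesssim c\,n\sqrt\rho\,\|\Delta\|\lesssim c\|\Delta\|^2$. Formulas (\ref{eq:diag}) and (\ref{eq:taylor}) hold equally at $\alpha^0$. Hence, for small $c$,
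\[
\ell(\alpha)-\ell(\alpha^0)\le\ip{R^0}\Delta-\|\Delta\|^2/4\le-\lambda^2/8 .
\]

For the denominator, take $Z=Z_0$ and all angles within $c'\sqrt\rho$ of those of $P^0$. For small $c'$, this set lies in the support of the prior and has mass $e^{-O(n)}$. This is at least $e^{-\lambda^2/32}$ when $C$ is large. On the set, the score of the pair $(i,j)$ is $O(A_{ij}/\sqrt\rho+\sqrt\rho)$, and by (\ref{eq:cut}) there are $O(n^2\rho)$ edges. Thus $\ell(\alpha)-\ell(\alpha^0)\ge-O(c'n^2\rho)\ge-\lambda^2/32$ for small $c'$. Taking the ratio completes the proof.
\end{proof}

\section{Concluding Remarks}

In \cite{jt}, diagonal dominance serves to simplify the analysis and the interpretation, and it performs much like the conjugate prior on simulated block models. Its benefit appears outside the model. With the gap scaled by community size, the constraint makes an ordinary posterior consistent on a nonparametric set of graphs.

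The price is that a resolution $\lambda$ must be stated. Some such choice is unavoidable, since a weak bisection can be read either as two communities or as a flaw in one, as in Proposition \ref{prop:sharp}.

Several questions remain. We have not closed the factor of two between the threshold of this posterior and the bound for arbitrary methods. The threshold is shown to be exact only under Assumption \ref{as:fit}(b), and the constant 3 in the misfit is not optimized. Our conditions require $\lambda\gtrsim\sqrt n$, so they do not reach communities with fewer than about $\sqrt n$ nodes. Finally, Theorem \ref{thm:main} certifies a partition once it is found, but it does not bound the time a sampler needs to find it.

\newpage
\begin{center}{\large\bf Supplement}\end{center}

\section{Proofs}

A \emph{cell} is a nonempty intersection $S\cap U$ of a community $S$ of $Z_0$ with a community $U$ of $Z$.

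\paragraph{Proof of Proposition \ref{prop:fail}.}
Let $h(p)=p\log p+(1-p)\log(1-p)$. Let $c_k$ be the squared $L_2$ distance from $W$ to the set of symmetric functions with at most $k$ classes. The law of the row $W(\xi_1,\cdot)\in L_2$ has infinite support, since otherwise $W$ would have finitely many blocks. The rows of a $k$-class function take at most $k$ values. Therefore $c_k>0$.

Regard $A$ as a step function on $[0,1]^2$. The sampled graphs converge almost surely to $W$ in cut distance \cite{bc}. That is, there are measure-preserving rearrangements $W_n$ of $W$ with $\sup_{U,V}|\int_{U\times V}(A-W_n)|\to0$. So, uniformly over partitions $Z$ with at most $k$ classes, the block densities of $A$ and the block averages $W_n^Z$ of $W_n$ differ by $o(1)$ in $L_1$. The function $h$ is uniformly continuous and $h''\ge4$. The log-likelihood of every model with $K\le k$ is thus at most
\[
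\frac{n^2}2\Big\{\int h(W_n^Z)+o(1)\Big\}\le\frac{n^2}2\Big\{\int h(W)-2c_k+o(1)\Big\}.
\]

Now cut $[0,1]$ into $L$ equal intervals. For $a\ne b$ let $P_{ab}$ be the average of $W$ over block $(a,b)$, and put $P_{aa}=1-\eta/2$. The resulting function $V_L$ tends to $W$ in $L_1$, because the diagonal blocks have area $1/L$. It is bounded away from 0 and 1, so we may fix $L$ with
\[
\int\{W\log V_L+(1-W)\log(1-V_L)\}>\int h(W)-c_k/2 .
\]
The matrix $P$ has gap at least $\delta+\eta/2$. Both priors therefore have density at least one on a fixed neighbourhood of $P$. Label each node by the interval containing $\xi_i$. This labelling has prior mass $e^{-O(n)}$. By the law of large numbers for the block counts, on a small enough fixed neighbourhood of $P$ the log-likelihood exceeds $(n^2/2)\{\int h(W)-c_k\}$ with probability tending to one. On that event, $\Pi(K\le k\mid A)\le\exp\{-c_kn^2/2+o(n^2)\}$. \qed

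\paragraph{Proof of Lemma \ref{lem:res}.}
Take an admissible decomposition $R=B+T+T^\top$. Since $Y$ is symmetric, $\ip RY=\ip BY+2\ip TY$. The case $Y=\Delta$ is included, with $L=1$.

\emph{The term in $T$.} The condition $M_0T=0$ says that $\sum_{i\in S}T_i=0$ for each community $S$ of $Z_0$. Hence
\[
\ip TY=\sum_S\frac1{|S|}\sum_{i,j\in S}\ip{T_i}{Y_i-Y_j}.
\]
For $i,j\in S$ we have $\|Y_i-Y_j\|\le L\|\Delta_i-\Delta_j\|$, and this vanishes if $z(i)=z(j)$. For $i\in S$, let $w_i$ be the fraction of nodes $j\in S$ with $z(j)\ne z(i)$. By Cauchy--Schwarz,
\[
|\ip TY|\le L\Big(\sum_iw_i\|T_i\|^2\Big)^{1/2}\Big(\sum_S\frac1{|S|}\sum_{i,j\in S}\|\Delta_i-\Delta_j\|^2\Big)^{1/2}.
\]
The last factor equals $\sqrt2\,\|Q\Delta\|$. Each $j$ counted by $w_i$ has $D_{ij}=-1/n_{(i)}$, so $\sum_iw_i/n_{(i)}\le\|D\|^2$. It follows that $\sum_iw_i\|T_i\|^2\le\tau_r(T)^2\|D\|^2$. For $r=0$ this is immediate. For $r=1$, use the weights $w_i/\|D\|^2$, which lie in $[0,1]$ because $\|D\|\ge1$. Thus
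\[
2|\ip TY|\le3L\,\tau_r(T)\|D\|\,\|\Delta\| .
\]

\emph{The term in $B$.} All nodes of a cell $G$ have the same row $\Delta_G$ of $\Delta$ and the same row $Y_G$ of $Y$. We view these as column vectors. Since $B=QBQ$,
\[
\ip BY=\sum_G(Q\mathbf 1_G)^\top B\,(QY_G).
\]
Let $G\subseteq U$, and let $\alpha_U$ be the common row of $\alpha$ on $U$. The matrix $Q$ annihilates the rows of $\hat\alpha$, so $Q\Delta_G=Q\alpha_U$. When $Y=\Delta$, the cells inside $U$ therefore combine, and
\begin{align*}
|\ip B\Delta|&\le\|B\|_\op\sum_U\|Q\mathbf 1_U\|\,\|Q\alpha_U\|\\
&\le\|B\|_\op\Big(\sum_U\frac{\|Q\mathbf 1_U\|^2}{|U|}\Big)^{1/2}\Big(\sum_U|U|\,\|Q\alpha_U\|^2\Big)^{1/2}
=\|B\|_\op\|QM\|\,\|\Delta Q\| .
\end{align*}
As $QM=QD$, this is at most $\|B\|_\op\|D\|\,\|\Delta\|$.

For general $Y$, an $L$-Lipschitz map multiplies the variance within each community of $Z_0$ by at most $L^2$. So $\|QY_G\|\le L\|Q\alpha_U\|$. There are at most $k_0$ cells $G\subseteq U$, and the vectors $Q\mathbf 1_G$ have disjoint supports. So $\sum_{G\subseteq U}\|Q\mathbf 1_G\|\le\sqrt{k_0}\,\|Q\mathbf 1_U\|$. The same calculation now applies with the extra factor $L\sqrt{k_0}$. Add the two terms and take the infimum over decompositions. \qed

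\paragraph{Proof of Lemma \ref{lem:mass}.}
Let $\mathcal I_{ab}=[\hat\phi_{ab},\hat\phi_{ab}+1/n]$ if $\hat\phi_{ab}\le\pi/4$, and $\mathcal I_{ab}=[\hat\phi_{ab}-1/n,\hat\phi_{ab}]$ otherwise. In the first case, for $\phi$ in the interior of $\mathcal I_{ab}$,
\[
\mathrm{KL}(\hat P\,\|\,P)\le\frac{(P-\hat P)^2}{P(1-P)}=\frac{\sin^2(\phi-\hat\phi)\sin^2(\phi+\hat\phi)}{\sin^2\phi\,\cos^2\phi}\le\frac{16}{n^2},
\]
since $\sin(\phi+\hat\phi)\le2\sin\phi$ and $\cos\phi\ge1/2$. The second case is symmetric. On $\mathcal I_{ab}$, the likelihood of block $(a,b)$ is therefore at least $e^{-8}$ times its maximum. Each conditional density in (\ref{eq:prior}) is at least $2/\pi$ on its support. If $\mathcal I_{ab}$ lies in that support, integrating over it retains at least the fraction $2e^{-8}/(\pi n)\ge n^{-2}$ of the maximum.

Call $\phi_{aa}$ \emph{high} if $\phi_{aa}\ge\hat\phi_{aa}-\kappa\lambda/(2n_a)$. Since $\kappa\lambda\ge2$, we have $1/n\le\kappa\lambda/(2n_a)$. So every point of $\mathcal I_{aa}$ is high. By Assumption \ref{as:dom}, $\mathcal I_{aa}$ lies in the support of $\phi_{aa}$, and $\mathcal I_{ab}$ lies in the conditional support of $\phi_{ab}$ whenever $\phi_{aa}$ and $\phi_{bb}$ are high.

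Let $\mathcal G$ be the event that all diagonal angles of communities in $J$ are high. Restricting the angles inside $J$ to their intervals gives
\[
\int_{\mathcal G}e^{\lin}\,d\Pi\ge n^{-2k_0^2}e^{\lin(\hat\alpha)} .
\]
Off $\mathcal G$, some $\phi_{aa}$ is not high. The residuals sum to zero on each block, so (\ref{eq:taylor}) gives
\[
\lin(\alpha)-\lin(\hat\alpha)\le-\binom{n_a}2\frac{\kappa^2\lambda^2}{4n_a^2}\le-\frac{\kappa^2\lambda^2}{16}\le-3k_0^2\log n .
\]
Thus $\mathcal G$ carries at least half of $I_J$. Fix angles inside $J$ for which $\mathcal G$ holds. At most $qk_0$ angles remain. Restricting them to their intervals shows that the conditional prior mean of $e^{\lout}$ is at least $n^{-2qk_0}e^{\lout(\hat\alpha)}$. \qed

\paragraph{Proof of Lemma \ref{lem:count}.}
For every partition put $\omega(Z)=(K-1)!\prod_an_a!/(n+K-1)!$. This is $1/K!$ times the probability that $K$ labels with uniform Dirichlet weights produce $Z$, so $\sum_Z\omega(Z)\le e$. Also
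\[
\omega(Z)^{-1}=\binom{n+K-1}{K-1}\frac{n!}{\prod_an_a!}\le(4K)^n .
\]
These two facts give the first claim.

Call a cell $S\cap U$ \emph{major} if it contains more than half of $S$ and more than half of $U$. Let $s$ be the number of nodes outside major cells. Each community of either partition contains at most one major cell, so $s\ge1$ when $Z\ne Z_0$. If $i$ lies in a cell $S\cap U$ of size $x$ that is not major, then $x\le|S|/2$ or $x\le|U|/2$. In either case
\[
\|D_i\|^2=\frac{|S|+|U|-2x}{|S|\,|U|}\ge\frac1{2|S|}.
\]
Summing over these nodes gives $\|D\|^2\ge s/(2n_{\max})$.

Give each $U$ that contains a major cell $S\cap U$ the label of $S$, and give the other communities of $Z$ new labels. Then $Z$ is reached from $Z_0$ by moving $s$ nodes, one at a time. Each move affects at most two communities, can be chosen in at most $n^2$ ways, and multiplies $\omega$ by at most $n(n+1)\le n^3$. The remaining claims follow. \qed

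\paragraph{Proof of Lemma \ref{lem:rand}.}
Implied constants depend only on $\beta$. We have $\bar\sigma_{ab}^2\asymp\rho\lesssim1$ and
\[
\sqrt{n\log n}\le\lambda\le\bar\gamma\lesssim n\sqrt\rho/k_0 .
\]
Hence $n\rho\gtrsim k_0^2\log n$ and $k_0\lesssim\sqrt n$. Let $E$ have entries $(A^0_{ij}-\theta_{ij})/\bar\sigma_{z_0(i)z_0(j)}$ and zero diagonal.

The matrix Bernstein inequality \cite{tr} concerns independent centred symmetric $n\times n$ matrices $X_l$ with $\|X_l\|_\op\le L$ and $V=\|\sum_l\mathbb EX_l^2\|_\op$. It states that
\[
\mathbb P\Big(\Big\|\sum_lX_l\Big\|_\op\ge x\Big)\le2n\exp\{-x^2/(2V+2Lx/3)\}.
\]
For $E$ it applies with $V\lesssim n$ and $L\lesssim\rho^{-1/2}$. Together with the scalar Bernstein inequality and a union bound, it shows that with probability at least $1-1/n$, for all $i,a,b$,
\[
\|E\|_\op\lesssim\sqrt{n\log n},\qquad
\Big|\sum_{z_0(j)=b}E_{ij}\Big|\lesssim\sqrt{\frac{n\log n}{k_0}},\qquad
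\Big|\sum_{z_0(i)=a,\ z_0(j)=b}E_{ij}\Big|\lesssim\frac{n\sqrt{\log n}}{k_0}.
\]
We work on this event. Adding the effect of the edits,
\begin{equation}\label{eq:dens}
\max_a\sum_b|\hat P_{ab}-\bar P_{ab}|\lesssim\frac{k_0^2\sqrt{\rho\log n}}n+\frac{dk_0}n\lesssim\frac{uk_0\sqrt\rho}n\lesssim\frac{\rho u}\lambda .
\end{equation}
For small $c$ this gives $\sigma_{ab}^2\asymp\rho$ and $n_a|\hat\phi_{ab}-\bar\phi_{ab}|\lesssim u$, which proves the first two claims. It also shows that the symmetric $k_0\times k_0$ matrix $X_{ab}=\bar\sigma_{ab}/\sigma_{ab}-1$ has absolute row sums $O(u/\lambda)$.

Let $F$ have entries $(A_{ij}-A^0_{ij}-\hat P_{ab}+\bar P_{ab})/\bar\sigma_{ab}$ and zero diagonal, and put $N=E+F$. By (\ref{eq:dens}), the absolute row sums of $F$ are $O(u)$. The matrix $N$ sums to zero on each block, and
\[
\|N\|_\op\lesssim u,\qquad n_{(i)}\|(NM_0)_i\|^2\lesssim\sum_b\Big(\sum_{z_0(j)=b}N_{ij}\Big)^2\lesssim u^2 .
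\]
Adding $B=QNQ$ and $T=NM_0$ to a decomposition of $\bar R$ shows that $\bar R+N$ has misfit at most $\bar\eps_0+O(u)$.

Finally, $R$ is obtained from $\bar R+N$ by multiplying block $(a,b)$ by $1+X_{ab}$. This preserves the constraints on $B$ and $T$, which hold block by block. It multiplies $\tau_0(T)$ by at most $1+\max|X_{ab}|$. It multiplies $\|B\|_\op$ by at most $1+\max_a\sum_b|X_{ab}|$, because the operator norm of a block matrix is at most that of the matrix of its blocks' operator norms. This proves the last claim. \qed

\end{document}
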